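\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\var}{\operatorname{var}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Cost exponents of alive particle filters for the constant-rate birth-death program and a matching black-box lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much simulation is needed to estimate the marginal likelihood of the probabilistic program that Kudlicka et al.\ (2019) gave for the constant-rate birth-death model. The observed tree has $n$ tips and is drawn from the model with speciation rate $\lambda$ and extinction rate $0<\mu<\lambda$. Cost is the number of times a branch is simulated. With the rates fixed at their true values, the bootstrap and alive particle filters cost $n^{\gamma_0}$ and $n^{\gamma_1}$ up to logarithmic factors. The exponents are explicit, and they exceed $2$ exactly when $\mu/\lambda$ exceeds $1/2$ and $2/3$, respectively. We construct a doubly alive filter whose exponent $\gamma_2$ exceeds $2$ only beyond $3/4$, and prove that no non-negative unbiased inference engine that runs the program branch by branch as a black box has a smaller exponent. Among such engines the alive filter therefore has the optimal exponent if and only if $\mu/\lambda\le2/3$, and the possible gain over it is always below $\sqrt n$. As $\mu/\lambda\to1$ the gap $\gamma_1-\gamma_2$ tends to $1/2$ and all three exponents diverge. For $\mu/\lambda>3/4$ the lower bound on the exponent persists under gamma priors, with or without delayed sampling, when the true rates are drawn from the prior. With fixed rates, a change to the program itself restores quadratic cost.
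\end{abstract}

\section{Introduction}

Probabilistic programming separates the description of a model from the engine that performs inference in it. \citet{kudlicka2019} brought this approach to birth-death models of evolution. Their programs walk along the observed tree and simulate the side lineages that left no living descendants. A side lineage that dies out doubles the weight of the particle, and one that survives sets it to zero. To handle the zeros they extended the alive particle filter (APF) \citep{amrein2011,delmoral2015} to importance weights and combined it with delayed sampling \citep{murray2018}. On a tree of 87 cetaceans this clearly outperformed the bootstrap particle filter (BPF). The construction has since been applied to many diversification models \citep{ronquist2021}, and its constant-rate version with fixed rates serves as a test case for inference engines \citep{lunden2021}.

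The APF has been refined in several ways, including rejection control \citep{kudlicka2020} and the Frankenfilter \citep{sherlock2026}. The available theory suggests that a problem with $T$ steps needs of order $T$ particles, and hence of order $T^2$ propagations. This is what \citet{berard2014} obtain for the BPF under boundedness and stability assumptions, and what \citet{sherlock2026} obtain for the APF with exact observations and binary weights. The doubled weights of a birth-death program are neither bounded nor binary. We know of no published result on how the cost of such a program grows with the tree, or on how much a better engine could save.

In this paper we answer both questions, up to logarithmic factors, for the constant-rate birth-death (CRBD) program with fixed rates on trees generated by the model. Our main result is a lower bound for every non-negative unbiased engine that simulates one branch at a time as a black box, however adaptively it does so. The bound is attained by a new filter, and it is attained by the APF exactly when the turnover $\mu/\lambda$ is at most $2/3$. At turnover $0.9$, for example, the exponents of the cost are $4.01$ for the BPF, $3.64$ for the APF and $3.29$ for the best engine. For turnover above $3/4$ we extend the lower bound to gamma priors and delayed sampling, with the true rates drawn from the prior.

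The mechanism is as follows. On a branch where $k$ surviving side lineages are expected, a particle stays alive with probability $e^{-k}$, and a tree with $n$ tips has about $ne^{-2k}$ such branches. The BPF spends $N$ propagations on each of them and the APF about $Ne^{k}$. One can afford $Ne^{2k}$ at only a logarithmic increase in total cost. The extra effort is needed when turnover is high, because much of the likelihood of a long branch then comes from rare executions with many doublings.

Several ingredients come from earlier work. The longest branches of birth-death trees were studied by \citet{bocharov2023a} and \citet{bocharov2023b}. Choosing unequal particle numbers by a pilot run was proposed by \citet{lee2018}, whose criterion is the asymptotic variance for a fixed number of steps. That importance sampling fails when it misses a rare set carrying the mass of the target is the theme of \citet{chatterjee2018}. Hiding such a set to make two distributions indistinguishable is a standard way to prove lower bounds for mean estimation \citep[e.g.,][]{devroye2016}.

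Section~\ref{sec:background} recalls the model and the program. Section~\ref{sec:methods} defines black-box engines, the new filter and the exponents. The results are stated in Section~\ref{sec:results} and their scope is discussed in Section~\ref{sec:conclusion}. All proofs are in the supplementary material.

\section{Background}
\label{sec:background}

\subsection{Reconstructed trees}

Time $\tau$ is measured backwards from the present. In the CRBD model each species splits at rate $\lambda$ and goes extinct at rate $\mu$. For $0<\mu<\lambda$ we write
\begin{equation*}
r=\lambda-\mu,\qquad \epsilon=\mu/\lambda,\qquad \kappa=\mu/r=\epsilon/(1-\epsilon).
\end{equation*}
A species alive at time $\tau$ has extant descendants with probability $S(\tau)=r/(\lambda-\mu e^{-r\tau})\ge1-\epsilon$ \citep{kendall1948}.

We start two species at time $\tau_0$ and condition on both having extant descendants. The observation is the reconstructed tree, which has $n$ tips and $T=2n-2$ branches. Its lineages split independently at rate $\lambda S(\tau)$ and never die \citep{nee1994}. On the time scale
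\begin{equation*}
u(\tau)=\int_0^\tau\lambda S(\tau')\,d\tau'=\ln\frac{\lambda e^{r\tau}-\mu}{r}
\end{equation*}
it is therefore a Yule tree with rate one, two initial lineages and age $U=u(\tau_0)$.

All limits are taken as $\tau_0\to\infty$. Unless we condition on the tree, probabilities refer to both the tree and the inference engine. ``With high probability'' means with probability tending to one, and $\omega$ denotes an arbitrary deterministic function of $\tau_0$ that tends to infinity. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the rates.

\subsection{The CRBD program}
\label{subsec:program}

The program \citep[Algorithm~3]{kudlicka2019} visits the branches $t=1,\dots,T$ in depth-first order, and resampling takes place at the end of each branch. On a branch of length $\Delta_t$ it places hidden speciation events at rate $\lambda$ and simulates a side lineage from each. Let $K_t$ and $H_t$ be the numbers of side lineages that survive and that die out. The weight is
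\begin{equation*}
w_t=\one\{K_t=0\}\,2^{H_t}e^{-\mu\Delta_t},
\end{equation*}
with an additional factor $\lambda$ if the branch ends in a speciation. (The program may stop at the first survivor, which does not affect the weight.)

Suppose that the rates are fixed. Let $k_t$ be the length of branch $t$ on the $u$-scale and put $m_t=\lambda\Delta_t-k_t$. By Poisson marking, $K_t$ and $H_t$ are independent Poisson variables with means $k_t$ and $m_t$. Different branches are independent, the marginal likelihood is $Z=\prod_t\E w_t$, and the normalized weight is
\begin{equation}
\label{eq:W}
W_t=\frac{w_t}{\E w_t}=\one\{K_t=0\}\,2^{H_t}e^{k_t-m_t}.
\end{equation}
The function $\kappa u(\tau)-(\lambda\tau-u(\tau))=(1+\kappa)\ln\big((\lambda-\mu e^{-r\tau})/r\big)$ increases from $0$ to $(1+\kappa)\ln(1+\kappa)$. Hence
\begin{equation}
\label{eq:m}
\kappa k_t-(1+\kappa)\ln(1+\kappa)\le m_t\le\kappa k_t .
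\end{equation}

The rates may instead have independent gamma priors. With \emph{immediate sampling} they are drawn in a preliminary step of weight one. With \emph{delayed sampling} they are integrated out. After an execution with positive weight that has accounted for $J_+$ speciations, $J_-$ extinctions and total branch length $L$, observed and hidden, $\lambda$ and $\mu$ then have independent gamma distributions. Their shapes exceed the prior shapes by $J_+$ and $J_-$, and their inverse scales exceed the prior ones by $L$. The next branch is simulated from the corresponding mixture of fixed-rate distributions.

\subsection{Particle filters}

In all three cases the program is a sequence of steps. Given the \emph{history} $x_{1:t-1}$, step $t$ draws a \emph{trace} $x_t\sim q_t(\cdot\mid x_{1:t-1})$ and returns a weight $w_t(x_{1:t})\ge0$, and $Z=\E\prod_tw_t$. One execution of one step is a \emph{propagation}.

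At each step the BPF resamples and propagates $N$ times and multiplies its estimate $\Zh$ by the average weight. The APF resamples and propagates until $N+1$ weights are positive. If this takes $P_t$ propagations, it keeps the first $N$ of these particles and multiplies $\Zh$ by $\sum_{i=1}^Nw_t^{(i)}/(P_t-1)$. Both estimates are unbiased.

\section{Methods}
\label{sec:methods}

\subsection{Black-box inference engines}

An \emph{engine} is a randomized algorithm that repeatedly names a step and a history and receives a fresh trace with its weight. Its choices may depend in any way on what it has seen, on the tree and on the constants in the program. It ends by returning $\Zh\ge0$, and we put $\Zh=0$ if it never halts. Its \emph{cost} is the number of propagations, which is also the measure of work used by \citet{kudlicka2019}. All other computation is free.

The CRBD likelihood has a closed form, so a lower bound has to say what makes an engine general-purpose. A \emph{perturbation} of the program keeps the weight functions and replaces each $q_t$ by a kernel $q_t'$ with density at most $2$ with respect to $q_t$. It can be thought of as a slightly different simulator of the hidden events. An engine is \emph{valid} if, for every tree and every perturbation,
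\begin{equation*}
\E'[\Zh]\le Z',
\end{equation*}
where primes refer to the perturbed program. The engine is not told which perturbation it is running.

An engine that is non-negative and unbiased for all programs is valid. This includes the BPF and the APF. It also includes rejection control with thresholds fixed in advance or by a pilot run, and the Frankenfilter with any measure of success, when these propagate by the program's own proposal. Averages of independent runs of valid engines are valid too.

\subsection{Doubly alive particle filter}

Let $a$ be the probability that a propagation has positive weight. The APF makes about $N/a$ propagations at that step. The \emph{doubly alive particle filter} (DAPF) in Algorithm~\ref{alg:dapf} makes about $2N/a^2$, without knowing $a$ or anything else about the model.

\begin{algorithm}[t]
\caption{Doubly alive particle filter (DAPF).}
\label{alg:dapf}
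\begin{algorithmic}
\State Initialize the particles as in the APF; $\Zh\gets1$
\For {$t=1\textbf{\ to\ }T$}
  \State Resample and propagate until two weights are positive \Comment{{\small Pilot}}
  \State $G_t\gets$ number of pilot propagations; discard the pilot particles
  \State $N_t\gets NG_t$
  \State Resample and propagate until $N_t+1$ weights are positive \Comment{{\small APF step}}
  \State $P_t\gets$ number of these propagations; keep the first $N_t$ particles with positive weight
  \State $\Zh\gets\Zh\cdot\sum_{i=1}^{N_t}w_t^{(i)}/(P_t-1)$
\EndFor
\end{algorithmic}
\end{algorithm}

Given the past and the pilot, step $t$ is an ordinary APF step. The conditional expectations in Lemmas~1 and~2 of \citet{kudlicka2019} do not depend on the number of particles produced by the step. Their induction therefore applies unchanged, and the DAPF is valid.

\subsection{Cost exponents}

We label the BPF, APF and DAPF by $j=0,1,2$, and define
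\begin{equation}
\label{eq:g}
g_j(p)=\kappa\,(2^p-1-p)+(1-j)(p-1).
\end{equation}
This function is strictly convex, vanishes at $p=1$ and tends to infinity. So the equation $g_j(\alpha_j)=2$ has a unique solution $\alpha_j>1$, and $g_j<2$ on $[1,\alpha_j)$. The \emph{cost exponents} are
\begin{equation*}
\gamma_j=\gamma_j(\epsilon)=\max\Big\{2,\ \frac{\alpha_j}{\alpha_j-1}\Big\}.
\end{equation*}

\begin{proposition}
\label{prop:exponents}
Each $\gamma_j$ is non-decreasing in $\epsilon$, and $\gamma_j=2$ if and only if $\epsilon\le(j+1)/(j+2)$. For $j=0,1$ we have $0\le\gamma_j-\gamma_{j+1}<1/2$, and the difference is zero only if $\gamma_j=2$. As $\epsilon\to1$, both differences tend to $1/2$ and $\gamma_j\sim(\ln2-\frac12)/(1-\epsilon)$.
\end{proposition}

Table~\ref{tab:exponents} lists some values.

\begin{table}[t]
\centering
\caption{Cost exponents, obtained by solving $g_j(\alpha_j)=2$ numerically.}
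\label{tab:exponents}
\begin{tabular}{@{}l|c|rrrrr@{}}
& Equal to $2$ for & $\epsilon=0.6$ & $0.7$ & $0.8$ & $0.9$ & $0.95$\\
\hline
BPF ($\gamma_0$) & $\epsilon\le1/2$ & 2.17 & 2.42 & 2.86 & 4.01 & 6.11\\
APF ($\gamma_1$) & $\epsilon\le2/3$ & 2 & 2.09 & 2.52 & 3.64 & 5.69\\
DAPF and lower bound ($\gamma_2$) & $\epsilon\le3/4$ & 2 & 2 & 2.23 & 3.29 & 5.29\\
\end{tabular}
\end{table}

\section{Results}
\label{sec:results}

\subsection{Fixed rates}

Here the tree is generated with rates $0<\mu<\lambda$ and the program uses the same rates. The number of particles $N\ge2$ may depend on the tree.

\begin{theorem}
\label{thm:filters}
For $j\in\{0,1,2\}$ there is a constant $C$ such that filter $j$ has the following properties.
\begin{itemize}
\item[(a)] The cost is $O_P(Nn)$ for $j=0,1$ and $O_P(Nn\ln n)$ for $j=2$. If $N\ge n^{\gamma_j-1}(\ln n)^{C}$, then $\Zh/Z\to1$ in probability. When $\epsilon<(j+1)/(j+2)$ it suffices that $N\ge\omega n$.
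\item[(b)] If $N\le n^{\gamma_j-1}(\ln n)^{-C}$, then $\Zh/Z\to0$ in probability.
\end{itemize}
\end{theorem}

A run that returns a positive estimate makes at least $NT$ propagations. Filter $j$ thus costs $n^{\gamma_j}$ up to logarithmic factors. The next theorem shows that the DAPF cannot be improved by more than such factors.

\begin{theorem}
\label{thm:lower}
There is a constant $C$ such that the following holds for $B=n^2/\omega$ and for $B=n^{\gamma_2}(\ln n)^{-C}$. For every valid engine and every $\delta>0$,
\begin{equation*}
\Prob\big(\cost\le B\ \text{and}\ \Zh\ge\delta Z\big)\to0 .
\end{equation*}
\end{theorem}

Below this budget a valid engine underestimates the likelihood by an unbounded factor. Giving up validity does not lead to an accurate general-purpose engine either. The proof exhibits a perturbation with $Z'/Z\to0$ that no engine, valid or not, can distinguish from the program within the budget.

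Together with Proposition~\ref{prop:exponents}, the theorems determine how far the APF can be improved on this program. For $\epsilon<2/3$ its cost is optimal up to a constant factor. For $\epsilon>2/3$ the best possible saving is $n^{\gamma_1-\gamma_2}$ up to logarithmic factors. This is a positive power of $n$, and it is smaller than $\sqrt n$.

\subsection{Gamma priors and delayed sampling}

Integrating out the rates does not remove the obstruction.

\begin{theorem}
\label{thm:priors}
Give $\lambda$ and $\mu$ fixed independent gamma priors, and let the program use immediate or delayed sampling and any depth-first order. Fix $\epsilon_*\in[3/4,1)$ and $\gamma<\gamma_2(\epsilon_*)$. Draw the true rates from the prior conditioned on $\epsilon_*<\mu/\lambda<1$, and generate the tree from them. Then for every valid engine and every $\delta>0$,
\begin{equation*}
\Prob\big(\cost\le n^\gamma\ \text{and}\ \Zh\ge\delta Z\big)\to0 .
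\end{equation*}
\end{theorem}

The program uses the unconditioned prior, and $Z$ is the likelihood integrated against it. The exponent $\gamma_2$ is unbounded, and a gamma prior gives positive mass to every range of turnovers. So for every polynomial budget there is a set of rates with positive prior mass on which all valid engines fail.

\subsection{Changing the program}

The exponents above $2$ are caused by the doubling of weights. It is a standard fact that, given the reconstructed tree, hidden speciation events occur at rate $2\lambda(1-S(\tau))$. Conditionally on staying alive, the program proposes them at half this rate. Consider the modified program that places them at rate $c\lambda$, multiplies the weight by $2/c$ for each side lineage that dies out, and multiplies it by $e^{(c-1)\lambda\Delta_t}$ at the end of the branch.

\begin{proposition}
\label{prop:modified}
Let the rates $0<\mu<\lambda$ be fixed at their true values, and choose $c\in[1,2)$ with $\kappa(2-c)^2<2c$. The modified program has the same marginal likelihood. The APF with $N=\lceil\omega n\rceil$ costs $O_P(\omega n^2)$ and satisfies $\Zh/Z\to1$ in probability. Theorem~\ref{thm:lower} with $B=n^2/\omega$ continues to hold.
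\end{proposition}

\section{Discussion and conclusion}
\label{sec:conclusion}

For the CRBD program with fixed rates we have found the cost exponents of the bootstrap filter, the alive filter and the best valid engine. They leave the value $2$ at turnovers $1/2$, $2/3$ and $3/4$. The results give a precise form to the observation of \citet{kudlicka2019} that the APF is more than a BPF with proportionally more particles. Both make $O_P(Nn)$ propagations, yet above turnover $1/2$ the APF needs polynomially fewer particles. Beyond turnover $3/4$ no valid engine achieves quadratic cost, whereas a small change to the proposal does.

The results have several limits. They are asymptotic and concern trees generated by the model. The upper bounds assume fixed rates, and with priors we prove only a lower bound. The lower bounds treat a branch as the unit of simulation, so they do not cover engines that copy a particle in the middle of a branch or that rewrite the program. We have not determined the exact logarithmic factors. State-dependent models such as BiSSE use the same doubling, and it would be interesting to find their exponents.

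\clearpage

\begin{center}
\Large\textbf{SUPPLEMENTARY MATERIAL}
\end{center}

\appendix

\section{Properties of the exponents and of the tree}

\begin{proof}[Proof of Proposition~\ref{prop:exponents}]
Put $y_j=1/(\alpha_j-1)$, so that $\gamma_j=1+\max\{1,y_j\}$. Multiplying $g_j(\alpha_j)=2$ by $y_j$ gives
\begin{equation*}
\kappa\chi(y_j)=2y_j+j-1,\qquad \chi(y)=2y(2^{1/y}-1)-1=2\ln2-1+\sum_{i\ge2}\frac{2(\ln2)^i}{i!\,y^{i-1}} .
\end{equation*}
The function $\chi$ is positive and strictly decreasing, so $y_j$ is strictly increasing in $\kappa$ and strictly decreasing in $j$. Since $\chi(1)=1$, we have $y_j\le1$ exactly when $\kappa\le j+1$, that is, when $\epsilon\le(j+1)/(j+2)$. Subtracting consecutive equations,
\begin{equation*}
0<2(y_j-y_{j+1})=1-\kappa\big(\chi(y_{j+1})-\chi(y_j)\big)<1 .
\end{equation*}
As $\kappa\to\infty$ we have $y_j\sim\kappa(\ln2-\frac12)$. Since $\chi'(y)=O(y^{-2})$, the subtracted term is then $O(1/\kappa)$. All the claims follow.
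\end{proof}

We use the following classical facts \citep[Chapter~III]{athreya1972}. Let $Y_x$ be the population at time $x$ of a linear birth-death process with growth rate $r>0$. Then $e^{-rx}Y_x$ is a martingale that is bounded in $L^2$, and its limit is almost surely positive on survival. In particular this holds for the Yule process with $r=1$.

\begin{lemma}
\label{lem:tree}
\leavevmode
\begin{itemize}
\item[(a)] $ne^{-U}$ converges in distribution to a positive finite random variable.
\item[(b)] $\sum_te^{\beta k_t}$ is $O_P(n)$ for $\beta<2$, and $O_P(n\ln n)$ for $\beta=2$.
\item[(c)] Let $k=k(\tau_0)\ge1$ be deterministic with $U-2k\to\infty$. With high probability at least $e^{U-2k}/\omega$ pendant branches have $k_t\in[k,k+1]$. For fixed $s>0$, the same holds within the subtree of every lineage of the reconstructed tree at time $\tau_0-s$.
\end{itemize}
\end{lemma}

\begin{proof}
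We work on the $u$-scale. Let $Y_x$ be the number of lineages at distance $x$ from the root, so that $\E Y_x=2e^x$ and $n=Y_U$. Part (a) is the martingale limit.

A branch longer than $x$ must start within distance $U-x$ of the root. The expected number of branches starting there is $2\E Y_{U-x}-2\le4e^{U-x}$, and each lasts longer than $x$ with probability $e^{-x}$. Hence $\E\#\{t:k_t>x\}\le4e^{U-2x}$, and for $\beta\ge0$,
\begin{equation*}
\E\sum_te^{\beta k_t}\le4e^U\Big(1+\beta\int_0^Ue^{(\beta-2)x}dx\Big).
\end{equation*}
With (a) and Markov's inequality this gives (b). The case $\beta<0$ is trivial.

For (c), consider a lineage at distance $k+1$ from the present. With probability $e^{-1}(1-e^{-1})$ it has exactly two descendants one unit later, and with probability $e^{-k}$ a specified one of these never splits. This produces a pendant branch with length in $[k,k+1]$. So, given $Y_{U-k-1}$, the number of such branches is at least a binomial variable with mean $e^{-1}(1-e^{-1})e^{-k}Y_{U-k-1}$. This mean divided by $e^{U-2k}$ has a positive limit in distribution, and $e^{U-2k}\to\infty$. Chebyshev's inequality gives the first claim.

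Time $\tau_0-s$ is at distance at most $\lambda s$ from the root. The number of lineages there is therefore tight, and each starts a Yule tree of age at least $U-\lambda s$, to which the same argument applies.
\end{proof}

\section{Proof of the upper bounds}

We use the inequality of \citet{vonbahr1965}: if $D_1,\dots,D_l$ are martingale differences and $1\le p\le2$, then $\E|\sum_iD_i|^p\le2\sum_i\E|D_i|^p$.

\begin{lemma}
\label{lem:product}
Let $\xi_1,\dots,\xi_T$ be independent and non-negative with mean one, and let $1<p\le2$. If $\sigma=\sum_t\E|\xi_t-1|^p\le1/8$, then $\E|\prod_t\xi_t-1|^p\le8\sigma$.
\end{lemma}

\begin{proof}
Put $\Xi_t=\prod_{s\le t}\xi_s$ and $b_t=\E|\Xi_t-1|^p$, with $b_0=0$. If $b_s\le1$ for all $s<t$, then $\E\,\Xi_s^p\le2(1+b_s)\le4$ for these $s$. Since $\Xi_t-1=\sum_{s\le t}\Xi_{s-1}(\xi_s-1)$, the von Bahr--Esseen inequality gives $b_t\le8\sigma\le1$. The claim follows by induction.
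\end{proof}

\begin{lemma}
\label{lem:step}
Consider a step whose weights are independent copies of a variable $W\ge0$ with $\E W=1$ and $a=\Prob(W>0)$. Let $V$ have the distribution of $aW$ given $W>0$. Let $\xi$ be the factor that filter $j$ contributes to $\Zh$ at this step. Then $\E\xi=1$, the expected cost of the step is at most $5Na^{-j}$, and for $1<p\le2$ and $N\ge2$,
\begin{equation*}
\E|\xi-1|^p\le20\,N^{1-p}\,a^{(j-1)(p-1)}\,\E V^p .
\end{equation*}
\end{lemma}

\begin{proof}
Let $X\ge0$ have mean one, and let $\bar X$ be an average of $N$ independent copies. Since $|X-1|^p\le X^p+1$ and $\E X^p\ge1$, the von Bahr--Esseen inequality gives
\begin{equation}
\label{eq:avg}
\E|\bar X-1|^p\le4N^{1-p}\,\E X^p .
\end{equation}
For $j=0$ take $X=W$ and note that $\E W^p=a^{1-p}\E V^p$. The cost is $N$.

For $j=1$ we have $\xi=R\bar V$, where $R=N/(a(P-1))$ and $P$ is the number of trials needed for $N+1$ successes. The factors $R$ and $\bar V$ are independent, and $\E V=1$. Summing the negative binomial probabilities gives
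\begin{equation}
\label{eq:nb}
\E\frac{N}{P-1}=a\quad(N\ge1),\qquad\E\frac{N(N-1)}{(P-1)(P-2)}=a^2\quad(N\ge2).
\end{equation}
Thus $\E R=1$ and $\E R^2\le N/(N-1)$, so that $\var R\le2/N$. It follows that $\E R^p\le2$ and $\E|R-1|^p\le(2/N)^{p/2}\le2N^{1-p}$. By \eqref{eq:avg},
\begin{equation*}
\E|\xi-1|^p\le2\big(\E R^p\,\E|\bar V-1|^p+\E|R-1|^p\big)\le20N^{1-p}\,\E V^p .
\end{equation*}
The expected cost is $(N+1)/a$.

For $j=2$, condition on the pilot count $G$ and apply the case $j=1$ with $NG$ particles. By Jensen's inequality and the first identity in \eqref{eq:nb} with $N=1$,
\begin{equation*}
\E G^{1-p}\le\Big(\E\frac1{G-1}\Big)^{p-1}=a^{p-1}.
\end{equation*}
The expected cost is $2/a+(2N/a+1)/a\le5N/a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filters}(a)]
Condition on the tree. With fixed rates the weights do not depend on the history, so $\Zh/Z=\prod_t\xi_t$ with independent factors as in Lemma~\ref{lem:step}. By \eqref{eq:W} and \eqref{eq:m}, step $t$ has $a=e^{-k_t}$ and $V=2^{H_t}e^{-m_t}$, and
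\begin{equation*}
\E V^p=\exp\big(m_t(2^p-1-p)\big)\le\exp\big(\kappa k_t(2^p-1-p)\big).
\end{equation*}
The expected cost is therefore at most $5N\sum_te^{jk_t}$, which gives the cost bounds by Lemma~\ref{lem:tree}(b). Moreover
\begin{equation*}
\sum_t\E|\xi_t-1|^p\le20N^{1-p}\sum_te^{g_j(p)k_t}.
\end{equation*}
Take $p=\min\{\alpha_j,2\}$, so that $g_j(p)\le2$ and $1/(p-1)=\gamma_j-1$. By Lemma~\ref{lem:tree}(b) the right-hand side is $O_P(N^{1-p}n\ln n)$, which tends to zero if $C>\gamma_j-1$. If $\epsilon<(j+1)/(j+2)$, then $g_j(2)=\kappa+1-j<2$ and the bound improves to $O_P(n/N)$. In both cases Lemma~\ref{lem:product} completes the proof.
\end{proof}

\section{Proof of the lower bounds for fixed rates}

\begin{lemma}
\label{lem:change}
Fix the tree, a perturbation with marginal likelihood $Z'$, an engine and a budget $B\le\infty$. Let $d$ be the total variation distance between the two distributions of the run (the engine's own randomness and its first $B$ propagations) under the program and under the perturbation.
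\begin{itemize}
\item[(a)] If the engine is valid, then $\Prob(\cost\le B,\ \Zh\ge\delta Z)\le d+Z'/(\delta Z)$.
\item[(b)] Suppose that each $q_t'$ is $q_t$ conditioned to avoid a set of \emph{forbidden} traces, which may depend on the history. Then $d$ is at most the expected number of forbidden traces among the first $B$ propagations of the unperturbed run.
\item[(c)] If $\operatorname{KL}(q_t'\,\|\,q_t)\le\beta$ for all steps and histories, then $d\le\sqrt{B\beta/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The event in (a) is determined by the engine's randomness and the first $B$ propagations. Under the perturbation its probability is at most $Z'/(\delta Z)$ by Markov's inequality. For (b), give both runs the same randomness and the same traces, except that the perturbed run redraws a forbidden trace from $q_t'$. The runs agree until the first forbidden trace appears. Part (c) follows from the chain rule for relative entropy and Pinsker's inequality.
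\end{proof}

The next lemma identifies the rare executions. Fix $j$, write $\alpha=\alpha_j$, and put
\begin{equation*}
I=\kappa\big(2-2^\alpha+(\alpha-1)2^\alpha\ln2\big)=(\alpha-1)g_j'(\alpha)-g_j(\alpha).
\end{equation*}
The second expression is positive by strict convexity and $g_j(1)=0$. Since $g_j(\alpha)=2$, it also shows that $2+I=(\alpha-1)g_j'(\alpha)$. Define
\begin{equation*}
k=\frac{U-2\ln U}{2+I},\qquad h=\lceil2^\alpha\kappa k\rceil,\qquad M=\lceil Ue^{Ik}\rceil,\qquad Q=e^{kg_j'(\alpha)}=\Big(\frac{e^U}{U^2}\Big)^{1/(\alpha-1)} .
\end{equation*}
Let $A_t=\{K_t=0,\ H_t=h\}$ and $\eta_t=\E[W_t\one_{A_t}]$.

\begin{lemma}
\label{lem:rare}
With high probability there is a set $\mathcal B$ of $M$ pendant branches with $k_t\in[k,k+1]$. For any such set, uniformly in $t\in\mathcal B$,
\begin{equation*}
\eta_t\asymp\frac{e^{-Ik}}{\sqrt U},\qquad q_t(A_t)\asymp\frac{\eta_t\,e^{-jk}}{Q},\qquad\text{and hence}\qquad\sum_{t\in\mathcal B}\eta_t\asymp\sqrt U .
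\end{equation*}
For large $U$, forbidding $A_t$ for all $t\in\mathcal B$ is a perturbation, and it satisfies $Z'/Z\to0$.
\end{lemma}

\begin{proof}
We have $e^{U-2k}=U^2e^{Ik}$, so $\mathcal B$ exists by Lemma~\ref{lem:tree}(c) with $\omega=U/2$. By \eqref{eq:W},
\begin{equation*}
\eta_t=e^{-2m_t}(2m_t)^h/h!\,.
\end{equation*}
By \eqref{eq:m} we have $m_t=\kappa k+O(1)$, and therefore $\ln(2m_t/h)=-(\alpha-1)\ln2+O(1/k)$. Stirling's formula gives
\begin{equation*}
\ln\eta_t=-2m_t+h+h\ln\frac{2m_t}{h}-\frac12\ln h+O(1)=-Ik-\frac12\ln U+O(1).
\end{equation*}
On $A_t$ the normalized weight is the constant
\begin{equation*}
2^he^{k_t-m_t}\asymp\exp\big(k(1-\kappa+\kappa2^\alpha\ln2)\big)=\exp\big(k(g_j'(\alpha)+j)\big)=Qe^{jk},
\end{equation*}
and $q_t(A_t)$ equals $\eta_t$ divided by this constant. In particular $q_t(A_t)\le\eta_t/2\le1/2$ for large $U$. Conditioning on the complement of $A_t$ then has density at most $2$. It multiplies the mean weight by
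\begin{equation*}
\frac{1-\eta_t}{1-q_t(A_t)}\le\frac{1-\eta_t}{1-\eta_t/2}\le1-\frac{\eta_t}2 .
\end{equation*}
Hence $Z'/Z\le\exp(-\frac12\sum_{t\in\mathcal B}\eta_t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $B=n^2/\omega$. Decreasing $\omega$ only strengthens the claim, so we may assume $\omega\le U$. By Lemma~\ref{lem:tree}(a,c), with high probability at least $n\omega^{-1/6}$ branches have $k_t\in[1,2]$, and $\eta=\omega^{1/3}/n$ is at most $1/2$.

On each of these branches the probability $a$ of a positive weight is at most $1/e$. Perturb $q_t$ by the density that equals $1-\eta$ on traces with positive weight and $1+\eta a/(1-a)\le2$ on the others. This multiplies the mean weight by $1-\eta$, so $Z'/Z\le\exp(-\omega^{1/6})\to0$. The relative entropy is at most the $\chi^2$-divergence, which is $\eta^2a/(1-a)\le\eta^2$. Lemma~\ref{lem:change}(c) gives $d\le\omega^{-1/6}\to0$, and Lemma~\ref{lem:change}(a) proves the claim. This also settles the second budget when $\gamma_2=2$.

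Now let $\gamma_2>2$, so that $\gamma_2=\alpha_2/(\alpha_2-1)$. Use the perturbation of Lemma~\ref{lem:rare} with $j=2$. Whichever step the engine names, the trace is forbidden with probability at most
\begin{equation}
\label{eq:rare}
\max_{t\in\mathcal B}q_t(A_t)\asymp\frac{e^{-(2+I)k}}{Q\sqrt U}=e^{-\gamma_2U}\,U^{3/2+2/(\alpha_2-1)} .
\end{equation}
By Lemma~\ref{lem:change}(b), $d$ is at most $B$ times this quantity. By Lemma~\ref{lem:tree}(a), the product tends to zero in probability if $C>3/2+2/(\alpha_2-1)$. Lemma~\ref{lem:change}(a) again proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filters}(b)]
Suppose that $j=2$ or $\gamma_j=2$. In both cases $\gamma_j=\gamma_2$. By part (a), with high probability the cost is at most $Nn(\ln n)^2\le n^{\gamma_2}(\ln n)^{2-C}$. For large $C$ the claim follows from Theorem~\ref{thm:lower}.

Otherwise $j\in\{0,1\}$ and $\gamma_j-1=1/(\alpha_j-1)$. Use the perturbation of Lemma~\ref{lem:rare} for this $j$, with $B=\infty$. At step $t\in\mathcal B$ the expected number of forbidden traces is at most $Nq_t(A_t)$ for the BPF. For the APF it is $(N+1)q_t(A_t)e^{k_t}$, because the APF draws exactly $N+1$ traces with positive weight. In both cases Lemmas~\ref{lem:change}(b) and~\ref{lem:rare} give
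\begin{equation*}
d\le2N\sum_{t\in\mathcal B}q_t(A_t)e^{jk_t}\asymp\frac{N\sqrt U}{Q}=Ne^{-(\gamma_j-1)U}\,U^{1/2+2/(\alpha_j-1)} .
\end{equation*}
For large $C$ this tends to zero in probability. Lemma~\ref{lem:change}(a) then shows that $\Prob(\Zh\ge\delta Z)\to0$ for every $\delta>0$.
\end{proof}

\section{Proof of the lower bound for gamma priors}

Write $\theta=(\lambda,\mu)$, let $\pi$ be the prior, and let $\Theta=\{\theta:\epsilon_*<\mu/\lambda<1\}$. Let $\Prob_\theta$ be the distribution of the complete tree, conditioned on both initial species having extant descendants. The program is an exact importance sampler for the complete tree \citep[Section~3.2]{kudlicka2019}. In other words, given $\theta$ and the reconstructed tree, the true hidden events have the distribution of the traces reweighted by $\prod_tw_t$. We can therefore read the complete tree as an execution of the program. With immediate sampling, the true $\theta$ is the trace of the preliminary step.

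Fix $\gamma'$ with $\max\{1,\gamma\}<\gamma'<\gamma_2(\epsilon_*)$. Given a history, call a trace of step $t$ forbidden if it has $K_t=0$ and $H_t=i$ for some $i\le(\ln n)^2$ such that
\begin{equation*}
q_t(K_t=0,\ H_t=i\mid\text{history})\le n^{-\gamma'} .
\end{equation*}
This definition uses only the reconstructed tree and the history. Let $\mathcal N$ be the event that the execution given by the complete tree contains no forbidden trace.

\begin{lemma}
\label{lem:forbidden}
$\Prob_\theta(\mathcal N)\to0$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Take $k$, $h$, $M$ and $A_t$ from Lemma~\ref{lem:rare}, with $j=2$ and the rates $\theta$. Fix $s>0$, and among the lineages of the reconstructed tree at time $\tau_0-s$ consider the one that the program visits last. By Lemma~\ref{lem:tree}(c), with high probability we can choose $\mathcal B$ inside its subtree.

Given the reconstructed tree, the true counts $H_t$ are independent, and $H_t=h$ has probability $\eta_t$. Since $\sum_{t\in\mathcal B}\eta_t\to\infty$, with high probability some $t\in\mathcal B$ has $H_t=h$. Also $h\le(\ln n)^2$ with high probability. It remains to show that $q_t(A_t\mid\text{history})\le n^{-\gamma'}$ for $t\in\mathcal B$.

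Let $q_t^{\theta'}$ be the distribution of the trace for fixed rates $\theta'$. We have $\gamma_2(\epsilon)\ge\gamma_2(\epsilon_*)>\gamma'$ and $\epsilon>3/4$. By \eqref{eq:rare}, $q_t^\theta(A_t)\le n^{-\gamma_2(\epsilon)+o_P(1)}$. This completes the proof for immediate sampling.

For delayed sampling we first consider rates $\theta'=(\lambda',\mu')$ near $\theta$. On a pendant branch,
\begin{equation*}
q_t^{\theta'}(A_t)=e^{-\lambda'\Delta_t}(m_t')^h/h!\,,\qquad m_t'=\mu'\Delta_t+O(1),
\end{equation*}
uniformly near $\theta$, by the formula for $u$. Since $\Delta_t\asymp h\asymp U$, replacing $\theta$ by $\theta'$ changes the logarithm of this probability by $O(|\theta'-\theta|U+1)$. So there is a fixed neighborhood $\mathcal O$ of $\theta$ such that, with high probability,
\begin{equation}
\label{eq:near}
q_t^{\theta'}(A_t)\le\tfrac12n^{-\gamma'}\qquad\text{for all }\theta'\in\mathcal O\text{ and }t\in\mathcal B .
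\end{equation}

Next we show that the gamma distributions held by the program concentrate on $\mathcal O$. Let $J_+$, $J_-$ and $L$ be the numbers of speciations and extinctions and the total length of the complete tree. Before conditioning on survival, $J_+-\lambda L$ and $J_--\mu L$ are values of mean-zero martingales with variance $O(\E L)=O(e^{r\tau_0})$. The conditioning event has probability at least $(1-\epsilon)^2$, and given this event $Le^{-r\tau_0}$ has a positive limit in distribution. Hence $J_+/L\to\lambda$ and $J_-/L\to\mu$ in $\Prob_\theta$-probability.

The order is depth-first. So the history of any $t\in\mathcal B$ contains the whole complete tree, except for part of the family descended from one species alive at time $\tau_0-s$. Let $X$ be the largest size of such a family, where size means number of events plus total length. The size of one family has second moment $O(e^{2r(\tau_0-s)})$, and the expected number of families is $2e^{rs}$. For every $\delta_1>0$, a union bound thus gives
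\begin{equation*}
\Prob_\theta(X>\delta_1e^{r\tau_0})=O(e^{-rs}/\delta_1^2),
\end{equation*}
uniformly in $\tau_0$. Consequently, for every $\delta_2>0$ we can fix $s$ so that $\limsup\Prob_\theta(X>\delta_2L)\le\delta_2$.

Let $\delta_2$ be small and suppose that $X\le\delta_2L$. With high probability, at every $t\in\mathcal B$ the means of the two gamma distributions then lie well inside $\mathcal O$. Their shapes are at least a constant times $n$, because $J_+\ge n-2$ and $J_-/J_+\to\epsilon$. By the Chernoff bound, they give $\mathcal O^c$ a mass that is exponentially small in $n$. Since $q_t(\cdot\mid\text{history})$ is the mixture of the $q_t^{\theta'}$ under these distributions, \eqref{eq:near} gives $q_t(A_t\mid\text{history})\le n^{-\gamma'}$. Hence $\limsup\Prob_\theta(\mathcal N)\le\delta_2$, and $\delta_2$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priors}]
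From any history, a forbidden trace has probability at most $\zeta=(1+(\ln n)^2)n^{-\gamma'}$. For large $n$, conditioning every step to avoid the forbidden traces is therefore a perturbation. It satisfies $Z'/Z\le(1-\zeta)^{-T}\Psi$, where $\Psi$ is the posterior probability that no trace is forbidden. Given the reconstructed tree, Lemma~\ref{lem:change}(a,b) gives
\begin{equation*}
\Prob\big(\cost\le n^\gamma,\ \Zh\ge\delta Z\big)\le n^\gamma\zeta+\delta^{-1}(1-\zeta)^{-T}\Psi .
\end{equation*}
Both $n^\gamma\zeta$ and $T\zeta$ tend to zero as $n\to\infty$. It remains to show that $\Psi\to0$ in probability.

Let $\Pi$ be the joint distribution of $\theta\sim\pi$ and the complete tree, restricted without renormalization to the event that both initial species have extant descendants. Then $\Psi$ is the conditional $\Pi$-probability of $\mathcal N$ given the reconstructed tree. By Lemma~\ref{lem:forbidden} and dominated convergence, $\Pi(\{\theta\in\Theta\}\cap\mathcal N)\to0$.

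The reconstructed tree asymptotically determines whether $\theta\in\Theta$. Indeed, let $\ell(\tau)$ be its number of lineages at time $\tau$. If $\lambda>\mu$, the Yule martingale limit gives
\begin{equation*}
n/\ell(\tau)\to e^{u(\tau)}=1+\lambda(e^{r\tau}-1)/r
\end{equation*}
in probability for fixed $\tau$. The limits at $\tau=1$ and $\tau=2$ determine $r$ and $\lambda$ continuously, since $(e^{u(2)}-1)/(e^{u(1)}-1)=e^r+1$. Let $D$ be the event that the resulting estimate of $\theta$ lies in $\Theta$. The boundary of $\Theta$ has prior mass zero, and for $\lambda\le\mu$ the survival probability tends to zero. By dominated convergence, $\varrho=\Pi(D\,\triangle\,\{\theta\in\Theta\})\to0$.

Since $D$ depends only on the reconstructed tree,
\begin{equation*}
\int_{\{\theta\in\Theta\}}\Psi\,d\Pi\le\int_D\Psi\,d\Pi+\varrho=\Pi(D\cap\mathcal N)+\varrho\le\Pi(\{\theta\in\Theta\}\cap\mathcal N)+2\varrho\to0 .
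\end{equation*}
The left-hand side equals $\int_\Theta S(\tau_0)^2\,\E_\theta[\Psi]\,\pi(d\theta)$, and $S(\tau_0)\ge1-\epsilon>0$ on $\Theta$. Thus $\E_\theta[\Psi]\to0$ in $\pi$-measure on $\Theta$. By bounded convergence, $\int_\Theta\E_\theta[\Psi]\,\pi(d\theta)\to0$, as required.
\end{proof}

\section{The modified program}

\begin{proof}[Proof of Proposition~\ref{prop:modified}]
The counts $K_t$ and $H_t$ now have means $ck_t$ and $cm_t$. Omitting the factors that are unchanged, the mean weight is
\begin{equation*}
e^{-ck_t}\,e^{cm_t(2/c-1)}\,e^{(c-1)(k_t+m_t)}=e^{m_t-k_t},
\end{equation*}
which does not depend on $c$. In Lemma~\ref{lem:step} we have $a=e^{-ck_t}$ and $V=(2/c)^{H_t}e^{-(2-c)m_t}$. By \eqref{eq:m},
\begin{equation*}
\E V^2=\exp\big(m_t(2-c)^2/c\big)\le e^{\beta k_t},\qquad\beta=\kappa(2-c)^2/c<2 .
\end{equation*}
Lemma~\ref{lem:tree}(b), applied to the exponents $\beta$ and $c$, shows that $\sum_t\E(\xi_t-1)^2=O_P(n/N)$ and that the cost is $O_P(Nn)$. Lemma~\ref{lem:product} gives $\Zh/Z\to1$ in probability.

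Finally, the proof of Theorem~\ref{thm:lower} for $B=n^2/\omega$ used only that the steps are independent and that $a\le1/e$ when $k_t\ge1$. Both remain true for the modified program.
\end{proof}

\end{document}
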